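# Chaos and Synchronization in Echo State Networks Driven by a Single Gaussian Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field theory assigns a Lyapunov exponent $\lambda$ to a driven random network by letting its size tend to infinity before time does. We prove that its predictions also hold in the opposite order of limits, for tanh networks with fixed Gaussian weights driven by one scalar Gaussian white input, whenever $\lambda\neq0$. No noise is added to the neurons, and the initial state is arbitrary. Up to errors that vanish for large networks, the activity follows the mean field recursion in time average, and the largest Lyapunov exponent is $\lambda$. For $\lambda<0$ all trajectories synchronize. For $\lambda>0$ any two distinct trajectories almost surely fail to synchronize, and their distance follows an explicit scalar recursion in time average.

## 1. Introduction.

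A driven network computes a function of its input only if it forgets its initial state. This is the echo state property [1, 2]. Massar and Massar [3] studied it for a random network with a single input. They reduced the dynamics to a random recursion for one variance, and obtained from it a formula for the largest Lyapunov exponent. Their derivation treats the state as independent of the weights. They expected it to be exact for large annealed networks, whose weights are redrawn at each step, and they found that it also fits simulations with fixed weights.

Related formulas exist for autonomous networks [4] and for networks with independent noise on every neuron [5, 6]. Wainrib and Galtier [7] use the sign of the mean field exponent as a local echo state criterion, and the distance between two copies of a chaotic reservoir is studied in [8]. Mean field limits have been proved on bounded time intervals [9, 10], but such results do not determine the long time behaviour of a finite network. Recent calculations of the full Lyapunov spectrum [11, 12] also assume exchanges of limits.

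Here we prove the predictions of [3] for fixed weights and infinite time. We work in the setting of its single input simulations (tanh neurons, Gaussian white input), take Gaussian weights, and exclude the critical case $\lambda=0$. We also determine the motion of pairs of trajectories, which shows that the sign of $\lambda$ decides global synchronization.

The difficulty is that after a long time both the state and the tangent vector depend on all the weights, while the input supplies only one new random number per step. Our approach is to run many input histories from one state. To predict $T$ steps it suffices to know about $NT$ bits of that state. This is too little information to make the weights act atypically on many different histories at once. The part of the response that the histories share is controlled separately, by a random matrix estimate.

## 2. Echo State Networks.

Let $f=\tanh$ and $g,\xi>0$. The variables $W_{ij}\sim N(0,g^2/N)$, $u_i\sim N(0,1)$ and $s_t\sim N(0,\xi^2)$ are independent. The state $x_t\in[-1,1]^N$ and a tangent vector $v_t$ evolve by
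$$
a_t=Wx_t+us_t,\qquad x_{t+1}=f(a_t),\qquad v_{t+1}=D_tWv_t,\quad D_t=f'(a_t).\tag{1}
$$
Functions and products of vectors are taken coordinatewise. We write $\langle x,y\rangle=N^{-1}\sum_i x_iy_i$ and $\|x\|^2=\langle x,x\rangle$.

For a centered Gaussian pair $(a,a')$ with variances $V$ and covariance $V-\beta$, put
$$
F(V)=Ef(a)^2,\qquad H(V,\beta)=\tfrac12E\big(f(a)-f(a')\big)^2,\qquad \Lambda(V)=g^2Ef'(a)^2 .
$$
The mean field equations, started from $q_0=p_0=1$, are
$$
V_t=g^2q_t+s_t^2,\qquad q_{t+1}=F(V_t),\qquad p_{t+1}=H(V_t,g^2p_t).\tag{2}
$$
The quantities $q_t,V_t$ are called $\sigma^2(t),\Sigma^2(t)$ in [3]. Section 4.1 shows that
$$
\lambda=\lim_{t\to\infty}\frac1{2t}\sum_{r<t}\log\Lambda(V_r)
$$
exists almost surely and is constant. It is negative for $g\le1$. For every $g>1$ it is positive when $\xi$ is small enough.

**Theorem.** *Suppose $\lambda\ne0$, and let $\delta>0$. With probability tending to one as $N\to\infty$, the weights $(W,u)$ have the following property. For all $x_0\neq x_0'$ and $v_0\neq0$, almost surely over the input:*

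*(a) $\displaystyle\limsup_{t}\frac1t\sum_{r<t}\big|\|x_r\|^2-q_r\big|\le\delta$.*

*(b) $\displaystyle\limsup_{t}\Big|\frac1t\log\|v_t\|-\lambda\Big|\le\delta$.*

*(c) If $\lambda>0$, the trajectories from $x_0$ and $x_0'$ under the same input satisfy*
$$
\limsup_t\frac1t\sum_{r<t}\Big|\tfrac12\|x_r-x_r'\|^2-p_r\Big|\le\delta,
\qquad\text{and}\qquad \liminf_t\frac1t\sum_{r<t}p_r\ge c(g,\xi)>0 .
$$

*(d) If $\lambda<0$, the map $x_0\mapsto x_t$ has Lipschitz constant at most $e^{(\lambda+\delta)t}$ on $[-1,1]^N$ for all large $t$.*

The initial vectors may depend on the weights. Applying (b) to a basis gives the same statement for the norm of the Jacobian, that is, for the largest Lyapunov exponent.

Below, "w.h.p." and $o(1)$ refer to $N\to\infty$ with everything else fixed, and $c,C$ are positive constants independent of $N$. We work on the event $\|W\|\le L:=\max(3g,2)$, $\|u\|\le2$, which holds w.h.p.

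Suppose an event holds w.h.p. for each fixed finite array of inputs. By Fubini's theorem, w.h.p. it then holds for a set of arrays of probability $1-o(1)$. We use this without further comment.

## 3. Fixed weights and the annealing approximation.

An *exploration* is a finite sequence of queries $y_j\in\mathbb R^N$. Each query is a function of $u$, of the earlier answers $Wy_i$, and possibly of auxiliary randomness independent of $W$. The first lemma combines the Gaussian conditioning method of [13] with isoperimetry. We regard vectors as random variables by evaluating them at a uniform index.

**Lemma 1.** *Consider at most $e^{BN}$ explorations of a fixed length that share an initial segment. W.h.p. each of them admits an $N\times N$ matrix $\Delta$ and a coupling of the uniform index with*

- *a standard Gaussian $\zeta$, and*
- *a centered Gaussian family $(Gy)_{y\in\mathbb R^N}$, linear in $y$ and independent of $\zeta$, with $\|Gy\|=g\|y\|$,*

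*such that $\|\Delta\|_{HS}\le2g\sqrt B$, $\Delta$ vanishes on the shared queries, $\|u-\zeta\|=o(1)$, and*
$$
\|(W-G-\Delta)y\|\le o(1)\|y\|\quad\text{on the span of the queries.}
$$
*For a single exploration one can take $\Delta=0$.*

*Proof.* Orthonormalize the queries in order, choosing a new direction arbitrarily when a query is dependent. This gives vectors $e_j$. By successive conditioning, $u$ and the vectors $z_j=We_j/g$ are independent standard Gaussian columns.

Call an array typical if the empirical law of its rows is within $o(1)$ of the standard Gaussian law in the Wasserstein distance $W_2$. Choose this $o(1)$ so that a Gaussian array is typical w.h.p. Then w.h.p. the typical completions of $u$ and the shared columns have Gaussian measure at least $1/2$.

By Gaussian isoperimetry, the remaining columns are within Euclidean distance $2\sqrt{BN}$ of a typical completion $(z_j')$, except with probability $e^{-2BN}$. Take a union bound and set $\Delta e_j=g(z_j-z'_j)$. Couple the rows of $(u,z')$ optimally with a standard Gaussian vector, which defines $\zeta$ and $Ge_j/g$. Extend $\Delta$ by zero and $G$ by independent Gaussians. ∎

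All initial conditions can be covered by such a family.

**Lemma 2.** *Fix $M$ input words of length $T$, indexed by $\mu$, and $0<\epsilon<1$. There are $\epsilon'>0$ and $\exp[C(T+\log(M/\epsilon))N]$ explorations with the following property.*

*Run (1) for each word, with $Wx_0,Wv_0$ replaced by any $h,y$ of norm at most $L$. Allow $D_t=f'(a_t^\circ)$ for any $a_t^\circ$ with $\|a_t^\circ-a_t\|\le\epsilon'$. Then one exploration has queries $\tilde x^\mu_t,\tilde v^\mu_t$ within $\epsilon$ of $x^\mu_t,v^\mu_t$ for $1\le t\le T$.*

*The queries are ordered by time, with states first at each time, and satisfy*
$$\tilde x_{t+1}=f(W\tilde x_t+us_t),\qquad \tilde v_{t+1}=f'(\tilde a_t)W\tilde v_t .$$
*Here $\tilde a_t$ is $W\tilde x_t+us_t$ plus a nonrandom vector, and it is within $\epsilon$ of $a_t^\circ$ in every coordinate.*

*Proof.* Let $\rho=\epsilon M^{-1}(4L)^{-T}$ and $\epsilon'=\rho^2L^{-T}/2$. Take $h,y$ from an $\epsilon'$-net. Then $\|a^\circ_t-W\tilde x_t-us_t\|\le\rho^2$.

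Round this difference towards zero to the lattice $\rho\mathbb Z^N$, and use the result as the correction defining $\tilde a_t$. The corresponding integer vector has $\ell^1$ norm at most $\rho^2N$, so it has at most $e^{C\rho N}$ possible values. All $MT$ corrections together have at most $e^{CN}$ possible values. Finally, $\|v_t-\tilde v_t\|\le L^t(\epsilon'+t\rho)\le\epsilon$. ∎

## 4. Mean Field approximation.

### 4.1 Mean field equations.

The function $y\mapsto f(\sqrt y)^2$ is concave, because $f(a)/a$ and $f'(a)$ decrease for $a>0$. Hence $0\le F'(V)\le F(V)/V$, and
$$
0\le\frac{\partial q_t}{\partial q_r}\le\frac{q_t}{q_r}\prod_{i=r}^{t-1}\theta(s_i),\qquad \theta(s)=\frac{g^2}{g^2+s^2}.\tag{3}
$$
Since $\theta_0:=-E\log\theta(s)>0$, backward iteration gives a stationary ergodic solution that attracts all others exponentially. The function $\log\Lambda$ is Lipschitz, since $|(f'^2)''|\le Cf'^2$. The ergodic theorem now shows that $\lambda$ exists.

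For $g\le1$ we have $\Lambda(V)<1$ when $V>0$, so $\lambda<0$. For $g>1$, monotonicity shows that as $\xi\to0$ the stationary solution tends to the positive root of $q=F(g^2q)$. At that root the strict Gaussian Poincaré inequality gives $\Lambda>1$.

Call an input *tame at scale $T$* if, for $0\le r<t\le3T$,
$$
T^{-3}\le|s_r|\le T,\qquad \Big|\sum_{i=r}^{t-1}(\log\Lambda(V_i)-2\lambda)\Big|+\Big|\sum_{i=r}^{t-1}(\log\theta(s_i)+\theta_0)\Big|\le\delta_TT .
$$
We fix $\delta_T\to0$ so slowly that almost every input is tame at all large scales. In the rest of this section $T$ is large, inputs are tame, and times lie in $[0,3T]$. We write $A\lesssim B$ for $A\le e^{o(T)}B$, where the $o(T)$ depends only on $g$ and $\xi$.

**Lemma 3.** *Let $(q_t,p_t)$ solve (2) from $q=p=1$ at a time $t_*<t_0$. Put $\bar\Lambda_t=g^2\partial_\beta H(V_t,g^2p_t)$.*

*(i) If $\hat q_t\in[0,1]$ solves the recursion for $q$ with errors at most $e_t$, then*
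$$|\hat q_t-q_t|\lesssim e^{-\theta_0(t-t_0)}|\hat q_{t_0}-q_{t_0}|+\sum_{r=t_0}^{t-1}e^{-\theta_0(t-r)}e_r .$$

*If $\lambda>0$, there is also a constant $\gamma\in(0,\theta_0]$ with the following properties.*

*(ii) For $t>t_*$ we have $p_t,\ q_t-p_t,\ \bar\Lambda_t\gtrsim1$. Moreover $\prod_{i=r}^{t-1}\bar\Lambda_i^{1/2}\lesssim e^{-\gamma(t-r)}$.*

*(iii) Let $\hat p_t\in[0,2q_t]$ solve the recursion for $p$ with errors at most $e_t\le\sigma e^{-cT}$, where $\sigma\le\min(1,\hat p_{t_0})$. Then*
$$|\hat p_t-p_t|\lesssim\sigma^{-2}\Big(e^{-\gamma(t-t_0)}|\hat p_{t_0}-p_{t_0}|+\sum_{r=t_0}^{t-1}e^{-\gamma(t-r)}e_r\Big).$$

*Proof.* After one step, $q\ge F(T^{-6})$. Thus (3) and telescoping give (i). In particular, the sums of $\log\Lambda$ along any solution, even one with exponentially small errors, differ by $o(T)$ from those in the definition of tameness.

Put $\varphi=\partial_\beta H=Ef'(a)f'(a')>0$ and $\psi=-\varphi'=Ef''(a)f''(a')$. Since $|f''|\le2f'$, we have $|\psi|\le4\varphi(0)$. Therefore
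$$
H(V,g^2p)\ge\Lambda(V)(1-2g^2/T)\min(p,1/T).\tag{4}
$$
When $\lambda>0$, every product of consecutive $\Lambda$'s is $\gtrsim1$. Iterating (4) shows that a sequence starting above $\sigma$ stays $\gtrsim\sigma$, even if $\sigma e^{-cT}$ is subtracted at each step. The remaining lower bounds in (ii) follow from the Hermite expansion, which gives $\bar\Lambda_t\ge g^2(Ef'(a))^2$ and $q_{t+1}-p_{t+1}\ge s_t^2(Ef'(a))^2$.

On $[0,V]$ we have $0\le\psi\le\psi(0)$ and $|\psi'|\le Ef'''(a)^2$. Examining $V\to0$ and $V\to\infty$ shows that $\min(V,g^2)Ef'''(a)^2\le C\psi(0)$. So there is a constant $\eta\in(0,1)$ such that $\psi\ge\psi(0)/2$ on $[0,\eta\beta]$ whenever $\beta\le\min(V,g^2)$. With $\bar\varphi=H/\beta$,
$$
\varphi(0)-\bar\varphi\le\tfrac12\beta\psi(0),\qquad \bar\varphi-\varphi(\beta)=\frac1\beta\int_0^\beta r\psi(r)\,dr\ge\tfrac14\eta^2\beta\psi(0).
$$
Hence $\log(\bar\varphi/\varphi(\beta))\ge\kappa\log(\varphi(0)/\bar\varphi)$ with $\kappa=\eta^2/2$. Along a solution, $g^2\bar\varphi=p_{t+1}/p_t$. Every solution with $0<p\le q$ therefore satisfies
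$$
\frac{\partial p_t}{\partial p_r}=\prod_{i=r}^{t-1}\bar\Lambda_i\le\Big(\frac{p_t}{p_r}\Big)^{1+\kappa}\prod_{i=r}^{t-1}\Lambda(V_i)^{-\kappa}.
$$
This proves (ii) with $\gamma=\min(\theta_0,\kappa\lambda)$.

For $V\le\beta\le2V$, the Hermite expansion of the odd function $f$ gives $H\le\beta F/V$. Thus $p_{t+1}/q_{t+1}\le\max(1,\theta(s_t)p_t/q_t)$, and a solution with $p\le2q$ reaches $p\le q$ in $o(T)$ steps. Each of these steps has derivative at most $g^2$. The flow from values $\gtrsim\sigma$ therefore has Lipschitz constant $\lesssim\sigma^{-2}e^{-\gamma(t-r)}$, and telescoping gives (iii). ∎

### 4.2 The average response.

As in the physics literature [14], we separate a response fixed by the input from chaotic fluctuations of variance $p_t$. Let $\bar f_t(y)=Ef(y+g\sqrt{p_t}\,z)$, with $z$ standard Gaussian. Define the *reference trajectory* by
$$
h_t=Wm_t+us_t,\qquad m_{t+1}=\bar f_t(h_t),\qquad \bar D_t=\bar f_t'(h_t),\qquad b_t=\bar f''_t(h_t).
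$$
If $\lambda>0$, start it at a time $t_*$ with $m=0$ and $q=p=1$. If $\lambda<0$, start it at time $0$ with $m=\operatorname{sgn}u$, $q=1$ and $p\equiv0$, and put $\gamma=-\lambda$.

In both cases, Lemma 1 and induction give $\|m_t\|^2=q_t-p_t+o(1)$ and $g^2\|\bar D_t\|^2=\bar\Lambda_t+o(1)$. Put $J_{t,r}=\bar D_{t-1}W\cdots\bar D_rW$.

**Lemma 4.** *Fix $\alpha\in(0,1/2)$. W.h.p., for all $r\le t$ and all sets $A,A'$ of at most $\alpha N$ neurons,*
$$
\|J_{t,r}\|\lesssim e^{-\gamma(t-r)},\qquad \|1_AWJ_{t,r}1_{A'}\|\lesssim\alpha^{1/4}e^{-\gamma(t-r)} .
$$

*Proof.* Let $P$ project onto the $O(T)$ directions explored in computing $m$, and let $\tilde W$ be an independent copy of $W$. Then $W'=W(1-P)+\tilde WP$ has the law of $W$ and is independent of the $\bar D_t$. We first bound the products $J'$ formed with $W'$.

We use [15, Theorem 2.1]. Let $X=A_0+\sum g_iA_i$ be a self-adjoint Gaussian matrix of size $d$, and put $\sigma^2=\|\sum A_i^2\|$ and $\nu^2=\|\operatorname{Cov}X\|$. With probability at least $1-e^{-r^2}$, its spectrum lies within $C(\sqrt{\nu\sigma}\log^{3/4}d+\nu r)$ of the spectrum of the free model, in which the $g_i$ are free semicircular variables.

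Apply this to the self-adjoint dilation of $1-\mathcal W$, where $\mathcal W$ has the block $\bar\Lambda_t^{-1/2}\bar D_tW'$ in position $(t+1,t)$. For fixed $T$, $\sigma=O(1)$ and $\nu=O(N^{-1/2})$. The blocks of $(1-\mathcal W)^{-1}$ are $J'_{t,r}/\prod_i\bar\Lambda_i^{1/2}$.

We bound the free model by the usual argument for Haagerup inequalities (compare [16]). With creation operators $\ell_{ij}$, the matrix $W'$ becomes $g(\mathcal L+\mathcal R)$, where
$$\mathcal L=N^{-1/2}\sum E_{ij}\otimes\ell_{ij},\qquad \mathcal R=N^{-1/2}\sum E_{ij}\otimes\ell^*_{ij}.$$
For a vector $D$ acting diagonally, $\mathcal RD\mathcal L=D/N$. The operators $D\mathcal L$ and $\mathcal RD$ both have norm $\|D\|$, the normalized Euclidean norm.

Up to $O(1/N)$, a product of length $n$ is thus a sum of $n+1$ words in which every $\mathcal L$ precedes every $\mathcal R$. In each word at most one diagonal factor is unpaired. Since $\bar\Lambda_t\gtrsim1$, the free inverse has norm $\lesssim1$. Hence w.h.p. $\|J'_{t,r}\|\lesssim\prod_i\bar\Lambda_i^{1/2}\lesssim e^{-\gamma(t-r)}$.

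Next,
$$
J_{t,r}-J'_{t,r}=\sum_{k=r}^{t-1}J_{t,k+1}\bar D_k(W-\tilde W)PJ'_{k,r}.
$$
For an explored direction $e$, the vectors $J_{t,k+1}\bar D_k(W-\tilde W)e$ belong to a single exploration. If $\psi$ is even and decreasing on $\mathbb R_+$, and $(a,b)$ is a centered Gaussian pair, then regression of $b$ on $a$ and Chebyshev's correlation inequality give
$$
E\psi(a)b^2\le E\psi(a)\,Eb^2.\tag{5}
$$
This applies to $\psi=\bar f_t'^2$, which is even and log-concave. By Lemma 1, step $t$ multiplies the norms of these vectors by at most $\bar\Lambda_t^{1/2}$, up to an additive $o(1)$. The first bound follows.

The unit vectors with at most $\alpha N$ nonzero coordinates have an $\alpha$-net of size $\exp[C\alpha\log(1/\alpha)N]$. Apply Lemma 1 to the explorations $(J_{t,r}y)_t$, with $y$ in this net. Then $\|\Delta\|\le C\alpha^{1/4}$, and Cauchy–Schwarz gives $\|1_AGy'\|\le C\alpha^{1/4}\|y'\|$ for every $y'$. This proves the second bound. ∎

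### 4.3 Ensembles of input histories.

In this subsection $\lambda>0$. Put
$$
\epsilon=e^{-\gamma T/40},\qquad M=\lceil e^{T^{4/3}}\rceil,\qquad t_*=T+\lceil\sqrt T\rceil,\qquad t_0=3T/2 .
$$
Terms of size $O(e^{-cT^{4/3}})$ are called *negligible* and are omitted from the estimates.

An *ensemble* is a set of at most $M$ solutions $(x^\mu,v^\mu)$ of (1), with $\|v^\mu_0\|=1$, whose inputs are tame and agree from time $t_*$ on. Its members share a reference trajectory, which we assume satisfies Lemma 4. Write $d^\mu_t=x^\mu_t-m_t$.

A coupling from Lemma 1 is *admissible* if:

- $\|\Delta\|_{HS}\lesssim1$;
- its shared queries include all $m_t$ and $J_{t,r+1}b_r$;
- $W-G-\Delta$ is negligible on the vectors of the ensemble that are under consideration.

For such a coupling,
$$
a_t^\mu=Gx^\mu_t+\zeta s_t+\Delta x_t^\mu .\tag{6}
$$
So $\|x_t^\mu\|^2$ follows the recursion for $q$ with error $C\|\Delta x_t^\mu\|$.

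Similarly, $q_t-\langle x^\mu_t,x^\nu_t\rangle$ and $q_t-\langle x_t^\mu,m_t\rangle$, truncated to $[0,2q_t]$, follow the recursion for $p$. Their error is at most $C(\|\Delta x_t\|+|\|x_t\|^2-q_t|)$, summed over the members involved. For the second quantity, use that $Gm_t+\zeta s_t+g\sqrt{p_t}z$ has variance $V_t+o(1)$.

An ensemble is *ready* if, at time $t_0$ and for all $\mu\neq\nu$,
$$
\big|\|x^\mu\|^2-q\big|,\quad |\langle x^\mu,m\rangle-q+p|,\quad |\langle x^\mu,x^\nu\rangle-q+p|\ \le\ \epsilon^4 .\tag{7}
$$
A pair $\mu\ne\nu$ is *separated* if, at some time $t\in[T,t_*)$, either $\|x^\mu_t\|<T^{-4}$ or
$$
\omega_t:=\min_{r\in\mathbb R}\big[g^2\|x_t^\nu-rx_t^\mu\|^2+(s_t^\nu-rs_t^\mu)^2\big]\ge\epsilon^2 .
$$

**Lemma 5.** *Suppose all pairs are separated, and some admissible coupling has $\|\Delta x^\mu_t\|\le\epsilon^{10}$ on $[T-1,t_0]$. Then the ensemble is ready.*

*Proof.* By (6), $\|x_t^\mu\|^2\ge F(T^{-6})-C\epsilon^{10}>T^{-8}$. So separation gives a time at which $\omega_t\ge\epsilon^2$.

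Let $\varrho_t$ be the squared distance from $x^\nu_t$ to $\mathbb Rx_t^\mu$. The conditional variance of $Gx^\nu_t+\zeta s_t^\nu$ given $Gx^\mu_t+\zeta s_t^\mu$ equals $\omega_t\ge g^2\varrho_t$. Conditional expectation is the best predictor, so up to an error $\lesssim\epsilon^{10}$,
$$
\varrho_{t+1}\ge H\big(g^2\|x_t^\nu\|^2+(s^\nu_t)^2,\ \omega_t\big).
$$
By (4), $\varrho_t\gtrsim\epsilon^2$ on $[t_*,t_0]$.

On $[5T/4,t_0]$, Lemma 3(i) gives $|\|x_t^\mu\|^2-q_t|\lesssim\epsilon^{10}$. At time $5T/4$ we then have $q-\langle x^\mu,x^\nu\rangle\gtrsim\epsilon^2$. We also have $q-\langle x^\mu,m\rangle\gtrsim1$, because $q-\sqrt{q(q-p)}\ge p/2$. By Lemma 3(iii), the errors in (7) are $\lesssim\epsilon^6$. ∎

For a family $y=(y^\mu)$ of vectors or scalars, put
$$
\|y\|_{(2)}^2=\frac1M\sum_\mu\|y^\mu\|^2,\qquad \|y\|_{(4)}^4=\frac1{M^2}\sum_{\mu,\nu}\langle y^\mu,y^\nu\rangle^2 .
$$
These are Schatten norms of the operator with columns $y^\mu/\sqrt M$. Thus $\|y\|_{(4)}\le\|y\|_{(2)}$, and a common operator increases either norm by at most its operator norm. Hölder's inequality gives
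$$
\frac1M\Big|\sum_\mu\langle y'^\mu,By^\mu\rangle\Big|\le\|B\|_{HS}\|y'\|_{(4)}\|y\|_{(4)} .\tag{8}
$$
In particular $\|\Delta y\|_{(2)}\lesssim\|y\|_{(4)}$, so $\Delta$ is small on most members of a nearly orthogonal family.

For vectors $y^\mu$ and scalars $\beta^\mu$ of size $e^{O(T)}$, the terms $\mu=\nu$ are negligible. Therefore
$$
\max_{\mu\ne\nu}|\langle y^\mu,y^\nu\rangle|\lesssim\epsilon\quad\Longrightarrow\quad\|\beta y\|_{(4)}\lesssim\epsilon^{1/2}\|\beta\|_{(2)} .\tag{9}
$$

We use the weight $w_t=\epsilon^2e^{-\gamma(t-t_0)}$ when studying $d$, and $w_t=e^{\lambda(t-t_0)}(1+\|v_{t_0}\|_{(2)})$ when studying $v$. Write $|y|_k=\max_t\|y_t\|_{(k)}/w_t$.

**Lemma 6.** *Let $y$ be $d$ or $v$, with $\|y_{t_0}\|_{(4)}\lesssim w_{t_0}$, and fix an admissible coupling. Suppose that for $t_0\le t<t_1$,*
$$
y^\mu_{t+1}=\bar D_tWy^\mu_t+\kappa^\mu_tb_t+\Theta^\mu_t\Delta y^\mu_t+n^\mu_t .\tag{10}
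$$
*Here the $\kappa^\mu_t$ are scalars of size $e^{O(T)}$, the vectors $\Theta^\mu_t$ lie in $[-1,1]^N$, and $|\langle\Theta_t^\mu,\Theta_t^\nu\rangle|\lesssim\epsilon$ for $\mu\ne\nu$. Then, on $[t_0,t_1]$,*
$$
|\Delta y|_2\lesssim1+|n|_4,\qquad |y|_4\lesssim1+|n|_4+|\kappa|_2 .
$$

*Proof.* Let $k=\lceil\epsilon^{-1/8}\rceil$. Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ keeps the $k$ largest singular values, with left singular vectors $e_1,\dots,e_k$. The set $A=\{i:\sum_le_l(i)^2>k^2\}$ has at most $N/k$ elements.

Solve (10) by variation of constants, and write $y=y^0+y^1+y^2$. The source of $y^1$ is $\kappa b$, the source of $y^2$ is $1_A\Theta\Delta y$, and $y^0$ contains the rest. Put $X=|y^0|_4$, $S=|1_A\Delta y|_2$ and $\tilde y=y^0+y^2$. Admissibility gives $\Delta y^1=0$. By Lemma 4 and (8),
$$|\Delta y|_2\lesssim|\tilde y|_4\lesssim X+S .$$

Since $\|\Delta_2^T\Delta_2\|_{HS}\lesssim k^{-1/2}$, (8) gives $|\Delta_2y|_2\lesssim k^{-1/4}(X+S)$. Next write $\Delta_1y=\sum_l\beta_le_l$. Outside $A$ we have $|e_l|\le k$, so (9) gives $|1_{A^c}\Theta\Delta_1y|_4\lesssim k^2\epsilon^{1/2}|\Delta y|_2$. Therefore
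$$
X\lesssim1+|n|_4+k^{-1/4}(X+S).
$$

Admissibility also gives $\Delta y=(W-G)\tilde y$. The sources of $y^2$ are supported on $A$. The second bound of Lemma 4 and the Gaussian bound on $1_AG$ thus give $|1_A\Delta y|_4\lesssim1+X+k^{-1/4}S$. By (8),
$$
S^2\lesssim|\tilde y|_4\,|1_A\Delta y|_4\lesssim(X+S)(1+X+k^{-1/4}S).
$$
Hence $S\lesssim1+X$, and then $X\lesssim1+|n|_4$. Finally, $|y^1|_4\lesssim|\kappa|_2$. ∎

**Proposition 7.** *Take a ready ensemble and any admissible coupling. After removing at most $\epsilon M$ members, we have on $[t_0,3T]$*
$$
\|\Delta x_t^\mu\|\le\epsilon e^{-\gamma(t-t_0)},\qquad \|v_t\|_{(2)}\lesssim e^{\lambda(t-t_0)}(1+\|v_{t_0}\|_{(2)}).
$$

*Proof.* Fix $t_1$, and keep only the members that obey the first bound on $[t_0,t_1)$. Let $K_t^\mu$ be the sum of the first two quantities in (7), taken at time $t$. With the weight for $d$, Lemma 3 gives
$$
K^\mu_t\lesssim\epsilon,\qquad |\langle d_t^\mu,d_t^\nu\rangle|\lesssim\epsilon\quad(\mu\ne\nu),\qquad |K|_2\lesssim1+|\Delta d|_2 .\tag{11}
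$$
Readiness gives $\|d_{t_0}\|_{(4)}\lesssim\epsilon^2$.

We now suppress the time index. Write $d=(1+\alpha)\hat d+\beta m$, where $\hat d\perp m$ and $\|\hat d\|^2=p$. Then $|\alpha|+|\beta|\lesssim K$. Put $Z=G\hat d$ and
$$
\phi(y)=f(h+y)-\bar f(h)-\bar f'(h)y .
$$
In estimates we may replace $h$ by $Gm+\zeta s$, with negligible error.

The variables $Z^\mu$ are independent of $(Gm,\zeta)$, and their correlations satisfy $|r_{\mu\nu}|\lesssim\epsilon$ for $\mu\ne\nu$. Conditionally on $(Gm,\zeta)$, the function $\phi(Z)$ has no Hermite components of degree $0$ or $1$. The functions $\phi'(Z)$ and $Z\phi'(Z)-g^2pb$ have conditional mean zero.

Consequently, the inner products between members $\mu$ and $\nu$ are $O(r_{\mu\nu}^2)$ for the first function, and $O(|r_{\mu\nu}|)$ for the other two and for $\phi'(Z)Gm$. With (9), this gives, for any scalar families $\alpha,\beta$ of size $e^{O(T)}$,
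$$
\begin{gathered}
\|\phi(Z)\|_{(4)}\lesssim\epsilon^{1/2}\|\hat d\|_{(4)},\\
\|\phi'(Z)(\alpha Z+\beta Gm)-\alpha g^2pb\|_{(4)}\lesssim\epsilon^{1/2}(\|\alpha\|_{(2)}+\|\beta\|_{(2)}).
\end{gathered}\tag{12}
$$

*The state.* The identity $d_{t+1}=\bar DWd+\phi(Wd)$ has the form (10), with
$$
\Theta=\int_0^1\phi'(Wd-r\Delta d)\,dr,\qquad\kappa=\alpha g^2p,\qquad n=\phi((W-\Delta)d)-\kappa b .
$$
Since $\|\Theta-\phi'(Z)\|\lesssim\epsilon$, the hypothesis on $\Theta$ holds. Up to negligible terms, $(W-\Delta)d=Z+\alpha Z+\beta Gm$. Taylor's formula at $Z$ has a remainder of norm $O(\alpha^2+\beta^2)\lesssim\epsilon K$. Hence (12) gives
$$
|n|_4\lesssim1+\epsilon^{1/2}(|d|_4+|K|_2).
$$
Lemma 6 and (11) give $|d|_4+|K|_2\lesssim1+|n|_4$. It follows that $|n|_4\lesssim1$ and $|\Delta d|_2\lesssim1$.

Since $\Delta x=\Delta d$, Markov's inequality shows that $\lesssim\epsilon^2M$ members first violate the bound at time $t_1$. Summing over $t_1$ proves the first assertion.

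*The tangent vector.* For the remaining members, write $v=\alpha\hat d+\beta m+v^\perp$, with $v^\perp$ orthogonal to $\hat d$ and $m$. Now $|\alpha|+|\beta|\lesssim\|v\|$. Equation (10) holds with
$$\Theta=D-\bar D,\qquad\kappa=\alpha g^2p,\qquad n=\Theta(W-\Delta)v-\kappa b .$$
Again $\|\Theta-\phi'(Z)\|\lesssim\epsilon$. This difference is bounded, so replacing $\Theta Gv$ by $\phi'(Z)Gv$ costs $\lesssim\epsilon^{1/2}\|v\|$.

After (12), only $Y=\phi'(Z)Gv^\perp$ remains to be estimated. Two Gaussian integrations by parts give
$$
\begin{aligned}
\langle Y^\mu,Y^\nu\rangle={}&g^2\langle v^{\mu\perp},v^{\nu\perp}\rangle\, E\phi'(Z^\mu)\phi'(Z^\nu)\\
&+g^4\langle v^{\mu\perp},\hat d^\nu\rangle\langle v^{\nu\perp},\hat d^\mu\rangle\, E\phi''(Z^\mu)\phi''(Z^\nu).
\end{aligned}
$$
For $\mu\ne\nu$ the first term is $\lesssim\epsilon\|v^\mu\|\|v^\nu\|$. The second is at most $C|\langle v^{\mu\perp},\|v^\nu\|\hat d^\nu\rangle|$. By Hölder's inequality and (9), its mean square over pairs is $\lesssim\epsilon\|v\|_{(2)}^4$.

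With the weight for $v$, we conclude that $|n|_4\lesssim1+\epsilon^{1/4}|v|_2$. Lemma 6 gives the same bound for $|\Delta v|_2$.

Finally, by (5) and (6), $\|v_{t+1}\|$ exceeds $\Lambda(V_t)^{1/2}\|v_t\|$ by an amount $\lesssim\epsilon^{1/2}\|v_t\|+\|\Delta v_t\|$. Tameness now gives $|v|_2\lesssim1+\epsilon^{1/4}|v|_2$, so $|v|_2\lesssim1$. ∎

### 4.4 Validity over long times.

For two trajectories with the same input, let $\operatorname{err}_t$ be the $W_2$ distance between the empirical law of $(a_t,a_t')$ and the Gaussian law of $(Gx_t+\zeta s_t,\ Gx'_t+\zeta s_t)$.

**Proposition 8.** *Let $\lambda\neq0$ and $\delta>0$, and let $n$ be large enough. W.h.p., for all $x_0,x_0',v_0$, the following holds with probability at least $1-\delta$ over the input:*
$$
\|v_n\|\le e^{(\lambda+\delta)n}\|v_0\|,\qquad\operatorname{err}_t\le\delta\quad(\delta n\le t<n).
$$
*If $\lambda<0$, this set of inputs can be chosen independently of $x_0,x_0',v_0$.*

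*Proof.* Fix a large multiple $T_0$ of $4$, and put $T_j=2^jT_0$. Since $\|Wx\|\le L$, there is an $S$ such that, w.h.p., an input $s\ge S$ sends every state to within $e^{-T_0^2}$ of $\operatorname{sgn}u$. The waiting time for such an input is geometric, with a parameter independent of $N$ and $n$. Restart the clock just after it, and normalize $v_0$.

For large $T_0$, the subsequent input is tame at every scale $T_j$ with probability close to one. It suffices to show, outside a set of small probability, that $\operatorname{err}_t$ is small on $[3T_0/2,n]$ and that $\|v_t\|\le C(T_0)e^{(\lambda+\delta/2)t}$ at any given time $t\le n$.

*The case $\lambda>0$.* Let $M_j$ and $\epsilon_j$ correspond to $T_j$. Draw the input once. Then replace its values on each block $[T_j,T_j+\lceil\sqrt{T_j}\rceil)$, up to the scale $n$, by $M_j$ independent versions. A *leaf* is a choice of one version in every block. Each leaf has the law of the input, so it suffices to bound the expected fraction of failing leaves.

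Discard the leaves that are not tame at all these scales. Leaves that differ only in block $j$ form an ensemble at scale $T=T_j$.

There are $\exp O(T^{4/3})$ distinct words up to time $3T$. Apply Lemma 2 to both initial states, with precision $e^{-T^{4/3}}$. Precede these explorations by the shared queries required for all reference trajectories up to time $3T$. Lemma 1 then gives one coupling at scale $T$, with $\|\Delta\|_{HS}^2=O(T^{4/3})$, that is admissible for all these ensembles. Its existence, and the conclusions of Lemma 4, hold w.h.p. for all initial conditions simultaneously.

We next check separation. Condition on the past and on $s^\mu_t$. If $\|x_t^\mu\|\ge T^{-4}$ and $|s_t^\mu|\le T$, then $\omega_t<\epsilon^2$ confines $s_t^\nu$ to an interval of length $CT^5\epsilon$. So a given pair is tame and unseparated with probability at most $(CT^5\epsilon)^{\sqrt T}\le e^{-cT^{3/2}}$. The sum over all pairs and scales is small.

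At scale $T_0$, the trajectories are negligibly far from those started at $\operatorname{sgn}u$, which form a single exploration. Lemma 5 with $\Delta=0$ shows that these ensembles are ready.

Suppose the ensembles at scale $T_j$ are ready. Apply Proposition 7 to both initial states, removing at most a fraction $2\epsilon_j$ of the leaves. On $[T_{j+1}-1,\,3T_{j+1}/2]$, the remaining leaves satisfy $\|\Delta x_t\|\le e^{-\gamma T_j/2}=\epsilon_{j+1}^{10}$. By Lemma 5, the ensembles at scale $T_{j+1}$ are ready.

The total fraction removed, at most $2\sum_j\epsilon_j$, is small. On the remaining leaves, (6) gives $\operatorname{err}_t\le3\epsilon_0$ for $t\ge3T_0/2$.

Now square the tangent bound of Proposition 7, average it over the ensembles, and iterate over $j$. The mean of $\|v_t\|^2$ over the leaves, counting removed leaves as zero, is at most $C(T_0)e^{2\lambda t+o(t)}$. Markov's inequality finishes this case.

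*The case $\lambda<0$.* Put $d_t=x_t-m_t$ and $T=T_j$. Suppose $\|d_T\|\le e^{\lambda T/2}$, which is true for $j=0$. Work on $[T,2T]$, up to the first time that $\|d_t\|$ exceeds $e^{\lambda T/4}$.

Both $y=d$ and $y=v$ solve an equation $y_{t+1}=(\bar D_t+\Theta_t)Wy_t$, with $|\Theta_t|\le1$ and $\|\Theta_t\|\le\tau:=Le^{\lambda T/4}$. The set $A_t=\{|\Theta_t|>\sqrt\tau\}$ has at most $\tau N$ elements. Let $X$ and $S$ be the maxima of $\|y_t\|$ and $\|1_{A_t}Wy_t\|$, each divided by $e^{\lambda(t-T)}\|y_T\|$. Variation of constants and Lemma 4 give
$$
X\lesssim1+\sqrt\tau X+S,\qquad S\lesssim1+\sqrt\tau X+\tau^{1/4}S .
$$
Hence $X\lesssim1$. The threshold is therefore never exceeded, and $\|d_{2T}\|\le e^{\lambda T}$.

Induction gives $\|v_t\|\le C(T_0)e^{\lambda t+o(t)}$, uniformly in the initial conditions. Lemma 1 gives $\operatorname{err}_t\le C(\|d_t\|+\|d_t'\|)+o(1)$, which is small. ∎

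## 5. Stability.

It remains to bound growth from below. In this section $v_t$ denotes either a tangent vector, in which case we set $x'_t=x_t$, or the difference $x_t'-x_t$. In both cases $v_{t+1}=D_tWv_t$, where $D_t=f'(a_t^\circ)$ is the divided difference of $f$ between $a_t$ and $a_t'$.

### 5.1 Rare strong contractions.

A single step can shrink a vector by a factor that depends on $N$, so events of small probability cannot simply be ignored. We control them using the distinction between compressible and incompressible vectors [17].

Let $[y]$ be the distance from $y$ to the vectors with at most $\alpha_0N$ nonzero coordinates. For a small constant $\alpha_0$, w.h.p. every $(1-\alpha_0)N\times\alpha_0N$ submatrix of $W$ has least singular value at least $g/2$. This follows from Gaussian concentration and a union bound. Hence, for some $c_0>0$,
$$
[y]\le c_0\|y\|\quad\Longrightarrow\quad[Wy]\ge c_0\|y\|.\tag{13}
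$$

**Lemma 9.** *W.h.p., for all initial conditions with $v_0\ne0$ and all $\epsilon>0$,*
$$P_{s_0}\big([Wv_1]\le\epsilon\|v_1\|\big)\le C\epsilon^c .$$

*Proof.* We may assume $\epsilon$ is small and dyadic. It suffices to bound by $C\epsilon^c$ the Lebesgue measure of the set $E$ of bad values of $s_0$ in any unit interval. Take a point of $E$ as origin, and rescale so that $v=v_1$ has norm one there. At displacement $\sigma$, the vector becomes $k(\sigma)v$, where
$$
k_i(\sigma)=\big[(\cosh u_i\sigma+\tau_i\sinh u_i\sigma)(\cosh u_i\sigma+\tau_i'\sinh u_i\sigma)\big]^{-1},
$$
with $\tau=f(a_0)$ and $\tau'=f(a_0')$ evaluated at the origin.

Put $M=24$. Let $B$ be the set of neurons where $|u_i|\notin[1/C,C]$ or $|a_{0,i}-a_{0,i}'|>C$. For large $C$, $|B|\le\alpha_0N/M$.

By (13), $[k(\sigma)v]>c_0\|k(\sigma)v\|$ for $\sigma\in E$. So $\|k(\sigma)v\|\le C$ on $E$, and more than $\alpha_0N$ coordinates satisfy $|v_i|\ge c_0$. Among these we can choose $cN$ disjoint $M$-tuples outside $B$, each with values $|u_i|$ at least $c$ apart.

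In each tuple the functions $k_i$ are linearly independent, because $k_i(\sigma)$ is asymptotic to a nonzero multiple of $e^{\pm2|u_i|\sigma}$ as $\sigma\to\infty$. This remains true on the compact closure of the parameter set. Thus $\det[k_i(\sigma_\mu)]$ is a nonzero analytic function of $(\sigma_1,\dots,\sigma_M)$ for every parameter value.

Near each point of the product of $[-1,1]^M$ with the parameter set, some directional derivative in $\sigma$ of finite order is bounded away from zero. If $|\psi^{(j)}|\ge1$ on an interval, then $\{|\psi|\le r\}$ has measure at most $C_jr^{1/j}$ [18]. By compactness, $\{|\det|\le r\}$ has measure at most $Cr^c$ in $[-1,1]^M$, uniformly in the parameters.

By Markov's inequality, outside a set of measure $C\epsilon^c$, half of the determinants exceed $C\epsilon^{1/2}$. The vectors $y^\mu=k(\sigma_\mu)v$ then have least singular value at least $\epsilon^{1/2}$. If $|E|^M>C\epsilon^c$, there is such a family with every $\sigma_\mu\in E$. It satisfies $[Wy^\mu]\le C\epsilon$ for all $\mu$.

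We show that w.h.p. no such family exists. Given $u$, these families have a $C\epsilon$-net of size $(C/\epsilon)^{5N}$: specify $v$, $\tau$, $\tau'$, the $\sigma_\mu$, the set $B$, and the at most $N$ coordinates of the $y^\mu$ on $B$.

For a fixed element of the net, $Wy^\mu$ has independent Gaussian coordinates of standard deviation at least $c\epsilon^{1/2}$, conditionally on the preceding images. So all the bounds $[Wy^\mu]\le C\epsilon$ hold with probability at most $(C\epsilon^{1/4})^{MN}$. The union bound is $(C\epsilon)^N$, and its sum over small dyadic $\epsilon$ tends to zero. ∎

Put $\Psi_t=\log[Wv_t]$, which is almost surely finite for $t\ge1$. Since $f'(a)\ge e^{-2|a|}$, all but $\alpha_0N$ coordinates of $D_t$ exceed $e^{-C(1+|s_t|)}$. Together with Lemma 9, this gives
$$
\log\|v_{t+1}\|\ge\Psi_t-C(1+|s_t|),\qquad E\big[\big((\Psi_n-\Psi_0)^-\big)^2\big]\le Cn^2 .\tag{14}
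$$

### 5.2 Typical growth.

**Lemma 10.** *Given $M$ and $r,\delta>0$, there is $\rho>0$ such that the following holds w.h.p. for all $h,y$ with $\|h\|,\|y\|\le L$ and $[y]\ge r$. With probability at least $1-\delta$ over independent inputs $s^1,\dots,s^M$, the $2M$ vectors*
$$f(h+us^\mu),\qquad yf'(h+us^\mu),$$
*restricted to the coordinates where $|y_i|\le C$, have least singular value at least $\rho$.*

*Proof.* At least $\alpha_0N/2$ triples $(h_i,u_i,y_i)$ lie in a fixed compact set on which $u\neq0$ and $y\ne0$. If the lemma failed, we could pass to a weak limit $\pi\neq0$ of the empirical measures restricted to this set. Under $\pi$, $|u|$ has no atoms. Gram matrices converge, so it suffices to prove almost sure linear independence in $L^2(\pi)$.

Put $X_s=f(h+us)$ and $Y_s=yf'(h+us)$, and let $\mathcal E$ be a finite dimensional space of continuous functions. We claim that $X_s,Y_s$ are independent modulo $\mathcal E$ for almost every $s$. The lemma then follows by induction on $M$.

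If the claim fails, analyticity makes them dependent modulo $\mathcal E$ for every $s$. Choose infinitely many points in the support of $\pi$ with distinct values of $|u|$, and split them into groups of size $\dim\mathcal E+1$. Group $j$ supports a nonzero linear functional $\ell_j$ that vanishes on $\mathcal E$. Then
$$
\ell_j(Y_s)\,\ell_1(X_s)=\ell_j(X_s)\,\ell_1(Y_s)
$$
for real $s$, and hence as an identity of meromorphic functions.

In the support of $\ell_j$, take the point with the largest $|u|$. At $s_j=(-h+i\pi/2)/u$, the function $\ell_j(Y_s)$ has a double pole and $\ell_j(X_s)$ has a simple pole. So the meromorphic function $\ell_1(Y_s)/\ell_1(X_s)$ has a pole at every $s_j$. These points are distinct and bounded, which is impossible. ∎

**Proposition 11.** *Given $\delta>0$, for all large $n$ there is $r_0>0$ such that w.h.p., for all initial conditions, the event*
$$
\Psi_n-\Psi_0<\sum_{t<n}\log\big(g\|f'(a_t)\|\big)-\delta n
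$$
*has probability at most $\delta$. For differences of trajectories, the event is to be intersected with $\{\|v_1\|\le r_0\}$.*

*Proof.* We prove this with a constant multiple of $\delta$. By Lemma 9 and (14), it suffices to bound $\log(\|v_n\|/\|v_1\|)$ from below, conditionally on $s_0$, when $[Wv_1]\ge r\|v_1\|$ for a small $r=r(\delta)$.

Shift time by one and normalize the vector. Draw $M$ independent input words, and apply Lemma 2 with precision $e^{-Rn}$. The constants $R$ and $M$ are chosen below, and $r_0=\epsilon'L^{-n}$. For $n\ge\log M$ there are $e^{BN}$ explorations, with $B=C(R+2)n$.

In one exploration, let $\iota^\mu_t$ be the distance from $\tilde v_t^\mu$ to the span of the earlier queries. This query reveals a fresh standard Gaussian vector $z$. The vector $\tilde D=f'(\tilde a^\mu_t)$, and all queries preceding $\tilde v^\mu_{t+1}$, are determined before $z$ is revealed. Therefore
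$$
\iota^\mu_{t+1}=g\,\iota^\mu_t\,\|Q(\tilde Dz+w)\|,
$$
where the vector $w$ and the projection $Q$, of corank at most $2Mn$, are already known.

Define the loss $X=\log(\|\tilde D\|/\|Q(\tilde Dz+w)\|)$. Set it to zero if $\iota_t^\mu=0$ or $\|\tilde a_t^\mu\|>L+2|s_t^\mu|+2$. The second exception never occurs in the exploration that approximates the true solution.

In all other cases, half the entries of $\tilde D$ exceed $e^{-C(1+|s|)}$, where $s=s^\mu_t$. Bounding the Gaussian density gives, conditionally on the past,
$$P\big(X\ge C(1+|s|)+x\big)\le e^{-Nx/3}.$$
For $|s|\le S$, Anderson's inequality and Gaussian concentration also give $P(X\ge\delta)\le e^{-c(S,\delta)N}$.

Let $A(s)=\delta$ for $|s|\le S$, and $A(s)=C(1+|s|)$ otherwise. Choose $S$ so that $EA(s)\le2\delta$. There is then a constant $c_1=c_1(\delta)$ such that
$$
P\big(X\ge A(s)+x\big)\le e^{-c_1Nx}\qquad(x\ge0).
$$
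Take exponential moments step by step. The sum of $(X-A(s))^+$ over all words and times exceeds $4B/c_1$ with probability at most $2^{Mn}e^{-2BN}$. So w.h.p. this happens in no exploration.

Choose $M\ge4C(R+2)/(c_1\delta^2)$. Then at most $\delta M$ words have a total excess loss above $\delta n$. By Lemma 10, all $\iota_1^\mu\ge\rho/2$ with probability at least $1-\delta$. For each of the other words,
$$
\log\|\tilde v_n^\mu\|\ge\log(\rho/2)+\sum_{1\le t<n}\Big(\log\big(g\|f'(\tilde a_t^\mu)\|\big)-A(s_t^\mu)\Big)-\delta n .
$$

For a large constant $R$, chosen before $M$, the right side exceeds $-Rn/2$ with probability tending to one as $n\to\infty$. The approximation errors of Lemma 2 then change the logarithms by at most a constant. Each word has the law of the input, so averaging over $\mu$ proves the claim. ∎

### 5.3 Proof of the Theorem.

Divide time into blocks of length $n$. All the estimates above are uniform in the initial conditions, so they apply to each block conditionally on the past.

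*Upper bounds.* A block multiplies a tangent vector by at most $L^n$. Proposition 8 and the law of large numbers therefore give the upper bound in (b). The uniform version of that proposition gives (d).

*The variance.* Proposition 8 also shows that the times with $\operatorname{err}_t>\delta'$ have upper density at most $2\delta'$, where $\delta'>0$ is arbitrary. Choose $T$ large, and then $\delta'\le e^{-T}$. Outside a set of times $t$ of small upper density, the input restarted at $t-2T$ is tame at scale $T$, and $\operatorname{err}\le\delta'$ throughout $[t-2T,t]$. Call such windows good.

By Lemma 3(i), on the second half of a good window, $\|x\|^2$, $\|x'\|^2$ and $q$ are all within $e^{-cT}$ of the solution of (2) restarted at $t-2T$. This proves (a).

*The lower bound on the exponent.* The same argument within one block shows that $n^{-1}\sum_{t<n}\log(g\|f'(a_t)\|)$ is close to $\lambda$ with probability close to one. The exceptional times contribute little, because each term is $O(1+|s_t|)$.

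For tangent vectors, Proposition 11 now gives
$$P\big(\Psi_n-\Psi_0\ge(\lambda-\delta)n\big)\ge1-\delta .$$
With (14), this shows that the block increments of $\Psi$ dominate independent copies $Y_k$ of one random variable. Its law does not depend on $N$, and its mean is at least $(\lambda-C\sqrt\delta)n$. Since $L\|v_t\|\ge e^{\Psi_t}$, and one step expands by at most $L$, the lower bound in (b) follows.

*Two trajectories.* Let $\lambda>0$ and $v_t=x_t'-x_t$. If $\|v_1\|\le r_0$, Proposition 11 applies. If $\|v_1\|>r_0$, Lemma 9 and (14) give $\Psi_n\ge-A+\lambda n$ for a large constant $A$, outside an event of probability $\delta$. Hence
$$
\Psi_{(k+1)n}\ge\min(\Psi_{kn},-A)+Y_k ,
$$
with independent, identically distributed $Y_k$ of positive mean.

Thus $(-A-\Psi_{kn})^+$ is dominated by the recursion $U_{k+1}=(U_k-Y_k)^+$. For stationary ergodic $Y_k$ of positive mean, this recursion eventually coincides with a finite stationary solution [19]. So the times with $\|x_t-x'_t\|<r$ have arbitrarily small upper density when $r$ is small, and $r$ does not depend on $N$.

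By (4) with a large fixed $T$, the same argument applies to $\log p_t$. This gives the positive lower bound on its time average.

Finally, choose $T$ large in terms of $r$. Consider a good window in which $\|x_{t-T}-x'_{t-T}\|\ge r$ and $p_{t-T}\ge r$. By Lemma 3(iii), both $\frac12\|x_t-x_t'\|^2$ and $p_t$ are within $e^{-cT}$ of the restarted solution. The remaining times have small upper density, and both quantities are bounded. This proves (c). ∎

## 6. Conclusion.

For tanh networks with fixed Gaussian weights and one Gaussian white input, the mean field theory of [3] describes the infinite time dynamics whenever $\lambda\neq0$. The sign of $\lambda$ separates global synchronization from a regime in which any two distinct trajectories stay a macroscopic distance apart on average. In particular, for every $g>1$ and every sufficiently weak nonzero input, large finite networks have a positive Lyapunov exponent with high probability.

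The proof uses the unbounded support of the input once, to bring an arbitrary state close to $\operatorname{sgn}u$. It gives no rate of convergence in $N$, and it does not cover bounded inputs, temporally correlated inputs, or the critical case $\lambda=0$.
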